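# Asymptotically optimal timetables for the incomplete Traveling Tournament Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the incomplete Traveling Tournament Problem, each of $n$ teams meets $r$ different opponents, with at most $\lambda$ consecutive home or away games, and total travel is minimized. We show that for metric distances the optimum equals the value of a transportation problem, up to an additive error whose order is best possible. For all $n$, $r$ and $\lambda\ge 2$, we construct in polynomial time a timetable whose cost exceeds this lower bound by at most $Cr\tau$. Here $\tau$ is the length of a tour through the venues and $C$ is an absolute constant. It follows that both our timetable and the known Dependent Lower Bound are within a factor $1+O(\lambda/r)$ of the optimum on the benchmark families CIRC, LINE and INCR. For random venues in dimension $k$, the factor is $1+O(\lambda r^{-1/k})$. We also obtain limit formulas for the optimal travel distance.

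## 1 Introduction

An incomplete round-robin tournament has fewer rounds than a team has possible opponents, so the organizer decides who meets whom as well as when. The format is used in the UEFA club competitions and in youth sports, where a good choice of opponents saves much travel (Li et al., 2025). If teams move directly between consecutive away games, minimizing travel leads to the *incomplete Traveling Tournament Problem* (iTTP). Devriesere et al. (2026a) introduced it as a counterpart of the Traveling Tournament Problem (TTP) of Easton et al. (2001).

Devriesere et al. (2026a) prove that the iTTP is $\mathcal{NP}$-hard, and they propose the Dependent Lower Bound (DLB), which selects road trips without assigning them to rounds. On their CIRC, LINE and INCR instances, gaps of 23% to 37% remain between lower and upper bounds. Local search has since improved several upper bounds (Devriesere et al., 2026b). The underlying question has stayed open: how much travel is lost because the trips must fit into one timetable? We know of no published performance guarantee for the iTTP.

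More is known for related problems. In capacitated vehicle routing, Haimovich and Rinnooy Kan (1985) show that a simple radial bound can be attained up to the length of one traveling salesman tour. For the TTP, the radial bound is due to Miyashiro et al. (2012) and Westphal and Noparlik (2014). Yamaguchi et al. (2011) and Zhao and Xiao (2023) come within $O(n)$ tour lengths of it by running the circle method along a tour. Other constructions let small blocks of teams travel together (Thielen and Westphal, 2012; Goerigk et al., 2014; Zhao et al., 2024). See Van Bulck et al. (2026) for a survey.

These TTP constructions rely on all games being played. In the iTTP, the cheap games form a graph that need not have any symmetry, or even a one-factorization. Splitting the teams into leagues avoids this difficulty but loses a constant factor. For example, on a long circle it raises the mean distance between opponents from about $r/4$ to about $r/3$.

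This paper shows that scheduling costs at most a constant number of tour lengths per round, in every metric and for all $n$, $r$ and $\lambda\geq2$. The remaining travel is given by a transportation problem. For geographically spread teams, fixed $\lambda$ and growing $r$, this solves the iTTP asymptotically and proves that the DLB is asymptotically exact.

Section 2 defines the problem. Section 3 introduces the lower bound and states the main theorem, which is proved in Section 4. The proof borrows the radial bound and the use of blocks from the work above. Its main new step is a way to schedule an arbitrary selection of games between blocks, with games between nearby blocks absorbing all irregularities. Section 5 gives the consequences for geometric instances.

## 2 Problem description

We use the definition of Devriesere et al. (2026a). Teams start and finish at home. A maximal sequence of consecutive away games is a *road trip*, during which the team moves from each venue directly to the next.

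**Incomplete Traveling Tournament Problem (iTTP)**

**Input:** Teams $T=\{1,\dots,n\}$ with $n$ even, an even number of rounds $r$ with $2\le r\le n-2$, distances $d_{ij}$, and an integer $\lambda$.

**Output:** A timetable of minimum total travel distance such that:

- **C1** No team has more than $\lambda$ home games or more than $\lambda$ away games in a row.
- **C2** Every team plays once in every round.
- **C3** Every team plays $r/2$ games at home.
- **C4** No two teams meet more than once.

We write OPT for the optimal value. Throughout, $\lambda\ge2$, and the distances are symmetric, satisfy $d_{ii}=0$ and obey the triangle inequality. Hence sending a team home between two rounds never reduces travel, and deleting rounds never increases it.

We number the teams along a given tour of length $\tau$. A tour of at most twice the minimum length is easily found, so $\tau$ may be read as the minimum tour length in all our results. Every distance is at most $\tau/2$. Every subset of $T$, taken in cyclic order, forms a tour of length at most $\tau$.

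Suppose team $t$ makes a trip of cost $c$ through $u_1,\dots,u_p$, and let $w=\sum_{i<p}d_{u_iu_{i+1}}$ be its *inner length*. The triangle inequality gives
$$2\max_i d_{tu_i}\;\le\; c\;\le\; 2\min_i d_{tu_i}+2w. \tag{1}$$

## 3 Lower bounds

### 3.1 Transport Lower Bound

The DLB is the minimum cost of a collection of trips, each with at most $\lambda$ games, such that every team makes $r/2$ visits, every team receives $r/2$ visits, and no pair meets twice. It is computed by an integer program. We use the following simpler bound, which is a minimum cost flow problem and allows diagonal entries:
$$\mathrm{TLB}=\frac1\lambda\min\Big\{\sum_{i,j\in T}d_{ij}x_{ij}\;:\;0\le x_{ij}\le1,\ \ \sum_{j}x_{ij}=\sum_j x_{ji}=r\ \ \forall i\in T\Big\}.$$
We call it the *Transport Lower Bound*. Averaging an optimal matrix with its transpose gives a symmetric optimal matrix $x^*$.

**Theorem 3.1.** $\mathrm{TLB}\le \mathrm{DLB}\le \mathrm{OPT}$.

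*Proof.* The trips of a timetable are feasible for the DLB. Given trips that are feasible for the DLB, set $x_{ij}=x_{ji}=1$ if $i$ and $j$ meet, and $0$ otherwise. This matrix is feasible for the TLB. By (1), a trip of team $t$ costs at least $\frac2\lambda\sum_i d_{tu_i}$. Summing over all trips gives $\frac1\lambda\sum_{i,j}d_{ij}x_{ij}$. ∎

### 3.2 Quality of the bound

Our main result is a matching upper bound.

**Theorem 3.2.** *There is an absolute constant $C$ and a polynomial-time algorithm that, for every metric iTTP instance with $\lambda\ge2$, finds a feasible timetable whose cost* ALG *satisfies*
$$\mathrm{TLB}\le\mathrm{DLB}\le\mathrm{OPT}\le \mathrm{ALG}\le\mathrm{TLB}+C\,r\,\tau .$$

**Example 1.** The order of the error is best possible for every $n$, $r$ and $\lambda\ge2$. If all distances between distinct teams are $1$ (the CON instances), then $\tau=n$ and $\mathrm{TLB}=n(r-1)/\lambda$. Each team travels one leg per away game and one more per trip. Therefore $\mathrm{OPT}\ge \frac{nr}2+\frac{nr}{2\lambda}\ge\mathrm{TLB}+r\tau/4$.

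**Example 2.** For fixed $\lambda$, the order is also best possible with respect to the DLB. Take two towns at distance $1$, each housing an odd number of at least $r+1$ teams, so that $\tau=2$. Letting each team visit the next $r/2$ teams of its town, cyclically, shows that $\mathrm{DLB}=0$. By parity, every round contains a game between the towns. Hence $\mathrm{OPT}\ge 2r/\lambda=r\tau/\lambda$.

**Example 3.** The theorem fails for $\lambda=1$. Put $r+2$ teams in each of the two towns, so that $\mathrm{TLB}=0$. All teams alternate between home and away, so the games form a bipartite graph. At most $(r+2)^2/2$ of the $r(r+2)$ games then stay inside a town, which gives $\mathrm{OPT}\ge r^2-4$.

## 4 Solution strategy

We now prove Theorem 3.2. Section 4.1 handles the cases in which $r$ or $n-r$ is $O(\lambda)$. In the remaining case we group the teams into blocks, select the games (Section 4.2), schedule the blocks (Section 4.3), and return to individual teams (Section 4.4). All constants hidden by $O(\cdot)$ in this section are absolute.

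### 4.1 Short and nearly complete tournaments

We start by reordering the rounds of the circle method (de Werra, 1981) so that it can be stopped after any even number of rounds.

**Lemma 4.1.** *A feasible timetable of cost at most $\frac1\lambda\sum_{i,j\in T}d_{ij}+13n\tau$ can be found in polynomial time.*

*Proof.* Write $n=2m$. Call one team $\infty$ and identify the others, in tour order, with $\mathbb Z_{2m-1}$. The perfect matching $F_s$ joins $i$ and $j$ when $i+j=s$ and $i\ne j$, and it joins $\infty$ to the team $i$ with $2i=s$. The matchings $F_2,\dots,F_{r+1}$ are pairwise disjoint.

For $1\le a\le r/2$, let $S_a=\{a-m+1,\dots,a\}$. Each edge of $F_{2a}$ and of $F_{2a+1}$ has exactly one end in $S_a$. Let $P_a$ be the round $F_{2a}$ with $S_a$ away, and let $Q_a$ be the round $F_{2a+1}$ with $S_a$ at home. These rounds satisfy **C2**–**C4**. Play them in the following batches, omitting indices above $r/2$:
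$$Q_1\mid P_1,\dots,P_\lambda\mid Q_2,\dots,Q_{\lambda+1}\mid P_{\lambda+1},\dots,P_{2\lambda}\mid Q_{\lambda+2},\dots,Q_{2\lambda+1}\mid\cdots$$

We check **C1**. Since $r/2\le m-1$, a team's membership of $S_a$ changes at most once as $a$ increases. If it never changes, the team alternates between home batches and away batches.

Suppose it changes between $a$ and $a+1$, where $a=k\lambda+u$ and $1\le u\le\lambda$. Consider the batch beginning with $P_{k\lambda+1}$ and the next batch. All earlier batches have indices at most $a$, and all later batches have indices above $a$. Up to exchanging H and A, these two batches read
$$\mathrm A^u\,\mathrm H^{v}\mid \mathrm H^{u-1}\mathrm A^{v'},\qquad 0\le v\le\lambda-u,\quad 1\le v'\le\lambda .$$
They are preceded by a home game, and followed by a home game or by the end of the timetable. If $u=1$, then $v\ge1$ because $\lambda\ge 2$. So the middle run has length between $1$ and $\lambda-1$, and **C1** holds.

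To bound the cost, send all teams home after each batch. By (1), a trip with $\lambda$ games costs at most $\frac2\lambda\sum_i d_{tu_i}+2w$, and a shorter trip costs at most $\tau+2w$. A team has at most one trip per batch. It has short trips only in the first batch, the last two batches and the two batches above, so it has at most five.

Along $P_1,P_2,\dots$, the opponent of a team $i\neq\infty$ advances two positions at a time and makes at most one lap. The only exception is at most one detour through $\infty$. The opponent of $\infty$ advances one position at a time. The same holds along $Q_1,Q_2,\dots$. The inner lengths of one team therefore sum to at most $4\tau$. Each team thus contributes at most $5\tau+8\tau$ beyond the terms $\frac2\lambda d_{tu_i}$, and these terms total at most $\frac1\lambda\sum_{i,j}d_{ij}$. ∎

Let $K_0\ge18$ be an absolute constant, to be fixed in Section 4.2.

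If $r\le K_0\lambda$, split $T$ into intervals of even size between $r+2$ and $2r+2\le 3r$, and apply Lemma 4.1 to each. The tours of these intervals have total length at most $2\tau$. The cost is at most $\big(\frac{9r^2}{2\lambda}+39r\big)2\tau=O(r\tau)$.

If $r>K_0\lambda$ and $n-r<18\lambda$, apply Lemma 4.1 to all of $T$. Here $n\le2r$ and
$$\frac1\lambda\sum_{i,j}d_{ij}-\mathrm{TLB}=\frac1\lambda\sum_{i,j}d_{ij}(1-x^*_{ij})\le \frac{n(n-r)\tau}{2\lambda}\le 9n\tau .$$

Theorem 3.2 holds in both cases. From now on, $r>K_0\lambda$ and $n-r\ge18\lambda$.

### 4.2 Selecting the games

Let $M=\lfloor n/(2\lambda)\rfloor$. Cut the first $2\lambda M$ teams into $M$ *clusters* of $2\lambda$ consecutive teams. Each cluster $I$ consists of two *blocks* $I^+$ and $I^-$ of $\lambda$ consecutive teams. The remaining teams form a set $Z$ of size $2h$, with $0\le h<\lambda$.

Let $d_{IJ}$ be the distance between the first teams of $I$ and $J$. Let $e_I$ be the length of the part of the tour inside $I$, so that $\sum_Ie_I\le\tau$. Put $D=6\lceil r/(12\lambda)\rceil$. Then
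$$r\le 2\lambda D<r+12\lambda,\qquad M\ge D+2 .$$

We need the following parameters, which we have not tried to optimize:

- $K=10^5$;
- $q$ is the power of two with $2\sqrt D\le q<4\sqrt D$;
- $\Delta$ is the even integer with $8\le \Delta-\frac{D}{2q+3K}<10$;
- $b=3K\Delta$ and $\ell=b+q$.

Note that $\ell=O(\sqrt D)$. As $D>K_0/2$, we can choose $K_0$ so large that
$$q\ge 10K^2,\qquad \frac q{40}\le\Delta\le\frac q7,\qquad \ell\le \frac D{10},\qquad 16\le 2\Delta-\frac{D-b}{q}\le21 . \tag{2}$$
In particular, $b\ge7500q$. We also require $q\geq N_0$, where $N_0$ is the absolute constant quoted in Section 4.3.

Cut the sequence of clusters into *cells* of $3\Delta$ consecutive clusters, the last of which may be incomplete. By (2), $D\ge 2q\Delta$, so there are at least $K^2$ complete cells. We can therefore combine them into *districts* of $K$ or $K+1$ consecutive cells. The incomplete cell joins the last district. Every district has between $b$ and $\ell$ clusters.

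We select games with the following linear program. It has one variable per unordered pair of distinct clusters, and it forces all pairs within a district to be selected:
$$\begin{aligned}\min\ \ &d(x):=\sum_{I<J}d_{IJ}x_{IJ}\\ \text{s.t.}\ \ &\sum_{J\ne I}x_{IJ}=D&&\text{for all } I,\\ &x_{IJ}=1&&\text{for } I,J\text{ in the same district},\\&0\le x_{IJ}\le1 .\end{aligned}\tag{3}$$
Forcing these pairs is cheap. The next lemma is proved in Appendix A.

**Lemma 4.2.** *Program (3) has an optimal solution $x$ with values in $\{0,\frac12,1\}$, which can be found in polynomial time. If $\bar x$ has values in $[0,1]$ and $D-8\le\sum_{J\neq I}\bar x_{IJ}\le D$ for all $I$, then $d(x)\le d(\bar x)+(48D+8\ell^2)\tau$.*

We apply it to $\bar x_{IJ}=\frac1{4\lambda^2}\sum_{i\in I,j\in J}x^*_{ij}$. In the sum $\sum_{J\neq I}\bar x_{IJ}$, only the entries in $I\times I$ and $I\times Z$ are lost. This sum therefore lies in $[\frac r{2\lambda}-2,\frac r{2\lambda}]\subseteq[D-8,D]$.

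For $i\in I$ and $j\in J$ we have $d_{IJ}\le d_{ij}+e_I+e_J$. Hence $4\lambda^2d(\bar x)\le\frac\lambda2\mathrm{TLB}+2\lambda r\tau$, and Lemma 4.2 gives
$$8\lambda\, d(x)\le \mathrm{TLB}+O(r\tau). \tag{4}$$

### 4.3 Scheduling the blocks

A *block round* is a perfect matching of the $2M$ blocks. It is *local* if each of its pairs lies within a district. Each block round will later be expanded into $\lambda$ rounds.

For trips to have full length, blocks must alternate between home and away in successive block rounds. This is possible only while those block rounds form a bipartite graph. We therefore divide the season into a small number of bipartite *stages*. In every block round we also *mark* one pair, which will accommodate the teams of $Z$.

**Lemma 4.3.** *In polynomial time, one can find $2D$ pairwise disjoint block rounds, each with one marked pair, and divide them into at most $2q+b$ stages, such that:*

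- **S1** *Exactly $4x_{IJ}$ pairs join a block of $I$ to a block of $J\ne I$, and no pair lies within a cluster.*
- **S2** *Each stage has an even number of block rounds. In each stage, the blocks are labeled early or late so that every pair joins an early block to a late block.*
- **S3** *The last block round of each stage is local, and the last six stages have two block rounds each.*
- **S4** *Each block is the early end of at most one marked pair, and the late end of at most one marked pair.*

Besides the theorems of König and Dirac, we use two known facts. First, every order other than $2$ admits a Latin square with a transversal, for instance an idempotent one. Second, a regular graph of even order $N$ and degree at least $6N/7$ has a one-factorization (Chetwynd and Hilton, 1985). For $N$ at least some absolute constant $N_0$, one can be found in polynomial time (Plantholt and Shan, 2021, Theorem 1.3(a)).

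*Proof.* We build $2q$ *main stages* of $2\Delta$ block rounds each. They are followed by $D'=D-2q\Delta$ *closing stages* of two block rounds each. By (2), $b-21q\le D'\le b$.

**Step 1: the marked pairs.** Take any cell that meets the first $D$ clusters, and split this intersection into three equal groups $G_1,G_2,G_3$. As $D$ and $3\Delta$ are multiples of $6$, the group size is even. It equals $\Delta$ except in at most one cell.

We call each of $(G_1,G_2)$, $(G_2,G_3)$ and $(G_3,G_1)$ a *series*, and we call the group size its *length*. The lengths of all series sum to $D$.

In a series $(G,G')$ of length $p$, the $2p$ blocks of $G$ are early and the $2p$ blocks of $G'$ are late. They play the $2p$ perfect matchings given by a Latin square of order $2p\ge4$, and we mark the pairs of a transversal. Each matching then contains one marked pair, and different series use different pairs. Each group is early in one series and late in one series. We will put exactly one of these matchings in each block round, which gives **S4**.

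Assign a different series of length $\Delta$ to each main stage. This leaves at most $D'/\Delta\le3K$ series of length $\Delta$, and at most three shorter ones. By (2), more than $3K+1$ districts contain a series of length $\Delta$. We can therefore choose the assignment so that each district contains at most three unassigned series.

A cluster is *busy* in a main stage if it belongs to the series of that stage. Each cluster is busy in at most two main stages.

**Step 2: early and late blocks.** Let $H$ be the graph of pairs $IJ$ from different districts with $x_{IJ}=1$. Its degrees are at most $D\le q^2/4$. We give each cluster two labels $\alpha(I),\beta(I)\in\{1,\dots,q\}$, using the local search argument of Lovász (1966).

First, change single values of $\alpha$ as long as this reduces the number of edges of $H$ whose ends have equal $\alpha$. At the end, each cluster shares its $\alpha$-label with at most $D/q\le q/4$ neighbors.

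Next, choose $\beta$ greedily so that neighbors with equal $\alpha$ have different $\beta$. Subject to this condition, apply the same local search to $\beta$. Each cluster always has at least $3q/4$ admissible values. It therefore ends up sharing its $\beta$-label with at most $4D/(3q)\le q/3$ neighbors.

Call an edge of $H$ *poor* if its ends share a label. They then share exactly one label, and each cluster is on at most $7q/12$ poor edges.

Let $\sigma(I)\in\{+,-\}^{2q}$ be the concatenation of rows $\alpha(I)$ and $\beta(I)$ of a Hadamard matrix of order $q$. For an edge $IJ$ of $H$, the vectors $\sigma(I)$ and $\sigma(J)$ differ in exactly $q/2$ positions if the edge is poor, and in exactly $q$ positions otherwise. If $I$ is not busy in main stage $k$, then $I^{\sigma_k(I)}$ is early in that stage and the other block of $I$ is late.

**Step 3: pairs between districts.** For clusters $I,J$ in different districts, create $2x_{IJ}$ *meetings*. A meeting held in main stage $k$ consists of two pairs: the early block of each cluster with the late block of the other. These pairs are $I^+J^-$ and $I^-J^+$ if $\sigma_k(I)=\sigma_k(J)$. Otherwise they are $I^+J^+$ and $I^-J^-$.

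Each meeting receives a list of allowed stages. If $x_{IJ}=\frac12$, the list contains all $2q$ main stages. If $x_{IJ}=1$, one meeting receives the stages in which the signs agree, and the other receives those in which they differ. Thus no pair of blocks can be used twice. From every list we delete the stages in which $I$ or $J$ is busy, of which there are at most four.

First spread each meeting fractionally and uniformly over its list. The *load* of $I$ in stage $k$ is the total amount of its meetings in that stage. We claim that, if $I$ is not busy in stage $k$, this load is within $4$ of $(D-b)/q$. To see this, compare the contribution of each $J$ with $x_{IJ}/q$.

- If $J$ is not busy and $IJ$ is not poor, the contribution lies in $[\frac1q,\frac1{q-4}]$ when $x_{IJ}=1$, and in $[\frac1{2q},\frac1{2q-4}]$ when $x_{IJ}=\frac12$. The error is at most $5x_{IJ}/q^2$, for a total of at most $5/4$.
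- If $J$ is not busy and $IJ$ is poor, the contribution lies in $[0,\frac3q]$. The total error is at most $\frac{7q}{12}\cdot\frac2q=7/6$.
- The $2\Delta$ busy clusters contribute nothing, for a total error of at most $2\Delta/q\le2/7$.
- The sum of $x_{IJ}/q$ over all $J$ outside the district of $I$ is within $1$ of $(D-b)/q$.

These errors sum to less than $4$, as claimed.

We round the assignment by the method of Beck and Fiala (1981). Suppose that $v>0$ variables are fractional. They belong to at most $v/2$ meetings. Each variable occurs in two loads, so at most $2v/5$ loads contain five or more fractional variables. Preserving the totals of these meetings and loads imposes fewer than $v$ linear equations. We can thus move the fractional variables until one of them becomes integral, and repeat.

A load changes only once it contains at most four fractional variables, so its total change is less than $4$. We obtain an integral assignment in which every load of a non-busy cluster is within $8$ of $(D-b)/q$. By (2),
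$$g_k(I):=2\Delta-1-(\text{load of } I\text{ in stage }k)\in\{1,\dots,28\}.$$

**Step 4: completing the main stages.** Treat the main stages in turn. In stage $k$, we add two sets of *filler* pairs between the non-busy early and late blocks of each district. The first set has degree $1$ at every block. The second has degree $g_k(I)$ at both blocks of $I$. In both cases the early and late blocks of the district have the same total demand.

Call a pair *unavailable* if it lies within a cell or is already in use as a filler. A block is never on more than $6\Delta+29\cdot2q\le59q$ unavailable pairs. Each district has at least $7499q$ non-busy late blocks.

We grow each set as follows. If it is incomplete, some early block $u$ and some late block $v$ have unmet demand. If an available pair joins $u$ to a late block with unmet demand, add it. Otherwise, at least $7440q$ late blocks have their demand met, so the current set has at least $7440q$ pairs.

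Write these pairs as $u'v'$, with $u'$ early. For at most $2\cdot28\cdot59q=3304q$ of them, $uv'$ or $u'v$ is unavailable. Choose any other pair $u'v'$ and replace it by $uv'$ and $u'v$. In either case the set grows, so it can be completed.

On the non-busy blocks, the meetings and the second set form a $(2\Delta-1)$-regular bipartite graph. By König's theorem, it splits into perfect matchings. We append the first set as the last matching. Adding one matching of the stage's series to each of these $2\Delta$ matchings gives the block rounds of the stage. The last of them is local.

**Step 5: the closing stages.** Let $\Gamma$ be the graph on the blocks that consists of the pairs of all meetings, together with all pairs between distinct clusters of a common district. It is $2D$-regular and has $4x_{IJ}$ edges between $I$ and $J$.

The main stages use $4q\Delta$ disjoint perfect matchings of $\Gamma$, and these cover all edges between districts. In each district, the remaining graph is therefore regular of degree $2D'\ge2b-42q$, on at most $2b+2q$ blocks. It still contains all pairs of the unassigned series, because fillers do not lie within cells.

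The unassigned series of a district have at most $6\Delta\le q$ matchings in total. Extend them one at a time to perfect matchings of the district, using only unused pairs that do not lie within a cell. The number of blocks to be covered is even and at least $2b-q$, and each is barred from at most $46q$ others. Dirac's theorem therefore gives each extension.

What remains in the district is regular of degree at least $2b-43q\ge\frac67(2b+2q)$, so it has a one-factorization. Every district now has $2D'$ perfect matchings, which may be ordered freely.

The lengths of the unassigned series sum to $D'$. Partition the last $2D'$ block rounds into intervals, one of size $2p$ for each unassigned series of length $p$. In each district, put the extended matchings of each series in its interval, and put the other matchings in the free positions.

Finally, group these block rounds into consecutive pairs. Two disjoint perfect matchings form a union of even cycles, so the blocks can be labeled early and late. The blocks of the current series form a union of these cycles, so they can keep their labels from Step 1. All these block rounds are local, and every edge of $\Gamma$ has been used. Thus **S1**–**S4** hold. ∎

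### 4.4 From blocks to teams

Consider a pair with early block $U=\{u_i\}$ and late block $V=\{v_i\}$, both indexed by $\mathbb Z_\lambda$ in tour order. If the pair is unmarked, or if $h=0$, then $u_i$ meets $v_{s-i}$ in round $s=0,\dots,\lambda-1$.

If $h>0$, split $Z$ into halves $Z_{\mathrm e}$ and $Z_{\mathrm l}$. These count as early and late, respectively, in every stage. Marked pairs are then played as follows.

**Lemma 4.4.** *Let $0<h<\lambda$. There are $\lambda$ disjoint perfect matchings between $U\cup Z_{\mathrm e}$ and $V\cup Z_{\mathrm l}$, with no edge inside $Z$, such that any team can visit its $\lambda$ opponents in order on a trip of cost at most $13\tau$.*

*Proof.* For $0\le i<\lambda-h$, let $\pi(i)=-i-1$ if $\lambda$ is even and $i\ge\lambda/2$, and let $\pi(i)=-i$ otherwise. Since $i\le\lambda-2$, the values $\pi(i)$ are distinct modulo $\lambda$, and so are the differences $i-\pi(i)$.

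In round $0$, match $u_i$ with $v_{\pi(i)}$. Match the remaining teams of $U$ with $Z_{\mathrm l}$, and those of $V$ with $Z_{\mathrm e}$, in increasing order. Obtain round $s$ by adding $s$ to all indices in $U$ and $V$. Because the differences are distinct, no game is repeated.

A team of $Z$ meets the teams of one block in cyclic order, at cost at most $2\tau$. A team of $U$ or $V$ runs cyclically through the positions of round $0$. These positions form at most four cyclic intervals with the following property: within each, the opponent moves two steps at a time along the other block, or one step at a time along $Z$.

The trip thus consists of at most five stretches of length at most $2\tau$, and at most six other legs of length at most $\tau/2$. ∎

*Proof of Theorem 3.2.* Expand each block round into $\lambda$ rounds as above. Then **C2** holds. The block rounds are disjoint, and by **S4** a team of $Z$ plays each block at most once. Hence **C4** holds.

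In a stage with $2p$ block rounds, the early teams play away in the odd block rounds and at home in the even ones. We then move the very last round of the stage to its front. The early teams have the pattern
$$\mathrm H\,(\mathrm A^\lambda \mathrm H^\lambda)^{p-1}\mathrm A^\lambda \mathrm H^{\lambda-1},$$
and the late teams have its complement. These patterns are balanced. They begin with a run of length $1$ and end with a run of length $\lambda-1$. Any concatenation of them therefore satisfies **C1**.

The surplus of rounds, $2\lambda D-r$, is even and below $12\lambda$. We remove it by deleting at most five closing stages and shortening one more to $\mathrm H\mathrm A^{j}\mathrm H^{j-1}$, for some $1\le j\le\lambda$. The result has $r$ rounds and satisfies **C1**–**C4**.

It suffices to bound the cost before this deletion. We send all teams home after each block round and after each moved round, and we distinguish three contributions.

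*Ordinary pairs.* Suppose a block of $I$ visits a block of $J$. Each of the $\lambda$ trips has inner length at most $2e_J$. By (1), it costs at most $2d_{IJ}+6(e_I+e_J)$. By **S1**, all such trips together cost at most $8\lambda\,d(x)+24\lambda D\tau$.

*Marked pairs with $h>0$.* There are $2D$ marked pairs, each with fewer than $2\lambda$ traveling teams. By Lemma 4.4, they cost at most $52\lambda D\tau$.

*Moved rounds.* In a moved round, the games involving $Z$ cost at most $2\lambda\tau$. By **S3**, every other game lies within a district. A district hosts at most $\lambda\ell$ of these games, and the diameters of the districts sum to at most $\tau$. These games therefore cost at most $2\lambda\ell\tau$. There are at most $2q+b\le2\ell$ stages, so the total is $O(\lambda\ell^2\tau)=O(\lambda D\tau)$.

As $\lambda D=O(r)$, the timetable costs at most $8\lambda\,d(x)+O(r\tau)$. By (4), this is at most $\mathrm{TLB}+O(r\tau)$. All steps take polynomial time. ∎

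## 5 Results for geometric instances

By Theorem 3.2, the values TLB, DLB, OPT and ALG are asymptotically equal whenever $r\tau=o(\mathrm{TLB})$. The same then holds for every valid strengthening of the DLB.

### 5.1 Benchmark families

In CIRC and LINE, the teams are placed at unit spacing on a circle and on a line, respectively. In INCR, they lie on a line with $d_{i,i+1}=i$.

**Theorem 5.1.** *On CIRC, LINE and INCR, $\mathrm{ALG}\le(1+O(\lambda/r))\,\mathrm{TLB}$, uniformly in $n$. On CIRC,*
$$\mathrm{OPT}=\frac{nr^2}{4\lambda}+O(nr).$$

*Proof.* On CIRC and LINE, every row of a feasible matrix costs at least $0+1+1+2+2+\dots+\frac r2=r^2/4$, where the sum has $r$ terms. On CIRC, this is attained by weight $1$ at distances below $r/2$ and weight $\frac12$ at distance $r/2$. In both families $\tau\le2n$.

On INCR, $d_{ij}\ge i|i-j|/2$. Hence $\mathrm{TLB}\ge n^2r^2/(16\lambda)$, while $\tau\le n^2$. Now apply Theorem 3.2. ∎

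### 5.2 Random venues

The next result lets each venue have its own distribution. It therefore also covers arbitrary venues after a random perturbation.

**Theorem 5.2.** *Fix $k$ and $\varphi$. Let the venues be independent random points of $[0,1]^k$, each with a density bounded by $\varphi$, and let distances be Euclidean. With probability $1-O(1/n)$,*
$$\mathrm{ALG}\le\big(1+O(\lambda r^{-1/k})\big)\,\mathrm{TLB},$$
*where the constants depend only on $k$ and $\varphi$.*

*Proof.* We always have $\tau=O(n^{1-1/k})$ (Few, 1955). Put $p=r/(8n)$ and define $s$ by $\varphi(2s)^k=p$. Count the ordered pairs of distinct teams at distance at most $s$. This number has mean at most $nr/8$ and variance $O(n^2p+n^3p^2)=O(nr^2)$. By Chebyshev's inequality, it is at most $nr/4$ with probability $1-O(1/n)$.

The entries of $x^*$ sum to $nr$, of which at most $n\le nr/2$ lies on the diagonal. So pairs at distance above $s$ carry weight at least $nr/4$. Thus $\mathrm{TLB}\ge nrs/(4\lambda)=\Omega(r^{1+1/k}n^{1-1/k}/\lambda)$, and Theorem 3.2 applies. ∎

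### 5.3 The optimal travel distance

For a probability measure $\mu$ on a compact metric space and $0<\alpha\le1$, let
$$\Phi_\alpha(\mu)=\inf\Big\{\int d(u,v)\,\mathrm d\gamma(u,v)\;:\;0\le\gamma\le\mu\otimes\mu,\ \text{both marginals of }\gamma\text{ equal }\alpha\mu\Big\}.$$
This is an optimal transport problem with capacity constraints in the sense of Korman and McCann (2015). Let $\mu_n$ be the empirical measure of the venues.

**Theorem 5.3.**

*(a) Suppose the venues lie in a fixed compact metric space, $\mu_n\to\mu$ weakly, $r/n\to\alpha>0$, and $\lambda$ is fixed. Then $\mathrm{OPT}/n^2\to\Phi_\alpha(\mu)/\lambda$.*

*(b) Suppose the venues are independent and uniform in the unit square, $r/\log n\to\infty$, $r=o(n)$ and $\lambda=o(\sqrt r)$. Then, in probability,*
$$\mathrm{OPT}=(1+o(1))\,\frac{2}{3\sqrt\pi}\cdot\frac{r^{3/2}n^{1/2}}{\lambda}.$$

*Proof.* By definition, $\mathrm{TLB}=n^2\Phi_{r/n}(\mu_n)/\lambda$. Take a coupling of $\mu$ and $\nu$, and move the two coordinates of a feasible $\gamma$ independently along it. The result is feasible for $\nu$. Hence
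$$|\Phi_\alpha(\mu)-\Phi_\alpha(\nu)|\le2\alpha W_1(\mu,\nu), \tag{5}$$
where $W_1$ is the Wasserstein distance. Scaling $\gamma$ down, or mixing it with $\mu\otimes\mu$, shows that $\Phi_\alpha$ is Lipschitz in $\alpha$, with the diameter as constant.

(a) Compactness gives $W_1(\mu_n,\mu)\to0$ and $\tau=o(n)$. The claim follows from (5) and Theorem 3.2.

(b) Let $\alpha=r/n$ and let $\mu$ be uniform. We have $\tau=O(\sqrt n)$. Also, $\mathbb E\,W_1(\mu_n,\mu)=O(\sqrt{(\log n)/n})=o(\sqrt\alpha)$ (Ajtai et al., 1984). By (5) and Theorem 3.2, it suffices to show that $\Phi_\alpha(\mu)\sim\frac2{3\sqrt\pi}\alpha^{3/2}$ as $\alpha\to0$.

This quantity is the integral, over a disc of area $\alpha$, of the distance to its center. It is a lower bound because each point must spread mass $\alpha$ with density at most $1$.

For the upper bound, fix $0<\eta<1$ and put density $1-\eta$ on all pairs at distance at most $\sqrt{\alpha/\pi}$. The missing marginal $f$ takes values in $[\eta\alpha,\alpha]$. Tile the square by equal squares with side between $\sqrt\alpha/\eta$ and $2\sqrt\alpha/\eta$. On tiles that do not touch the boundary, $f=\eta\alpha$. Subdivide these into squares with side between $\sqrt\alpha$ and $2\sqrt\alpha$.

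On $Q\times Q$, for each resulting tile $Q$, add the density $f(u)f(v)/\int_Qf$. This density is at most $\eta$, and it completes the marginals. The added cost is $O(\eta\alpha^{3/2}+\alpha^2/\eta^2)$. Let $\alpha\to0$ and then $\eta\to0$. ∎

## 6 Conclusion

We have shown that the metric iTTP reduces to a transportation problem, up to $O(1)$ tour lengths per round, and that the order of this error cannot be improved. On CIRC, LINE, INCR and random Euclidean instances with fixed $\lambda$, the relative gap between the Dependent Lower Bound and the optimum vanishes as the number of rounds grows. An efficiently computable timetable attains the same limit.

The guarantee has two limitations. It is additive, so it does not give a ratio tending to one when $r\tau$ is comparable to the optimum, as in Examples 1 and 2. Also, our constant $C$ is far too large to improve the recorded bounds for instances with 40 teams. Replacing Steps 2–5 of Lemma 4.3 by integer programming may be a way to use the same structure at that scale.

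## Appendix A

This appendix contains the proof of Lemma 4.2. We denote clusters by lower-case letters, and we write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

*Proof.* Joining each cluster to the $D/2$ clusters before it and the $D/2$ after it, cyclically, gives a feasible solution of (3). Consider the version of (3) on ordered pairs, with all row and column sums equal to $D$. This is a minimum cost flow problem, so it has an integral optimum. Averaging that optimum with its transpose gives a half-integral optimum $x$ of (3).

By complementary slackness, there are real numbers $y_i$ such that, for $i,j$ in different districts,
$$x_{ij}>0\ \Rightarrow\ y_i+y_j\ge d_{ij},\qquad\quad x_{ij}<1\ \Rightarrow\ y_i+y_j\le d_{ij}. \tag{6}$$
The second implication also holds, vacuously, within districts. Let $S(i)$ be the set of clusters $j$ outside the district of $i$ with $x_{ij}>0$. Then $|S(i)|\ge\sum_{j\in S(i)}x_{ij}\ge D-\ell+1$.

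*Low sets are small.* Call a nonempty set $U$ *low* if $y_u+y_v<-d_{uv}$ for all $u,v\in U$, including $u=v$. Put $S=\bigcup_{u\in U}S(u)$. By (6), $y$ is positive on $S$, so $S$ and $U$ are disjoint. For distinct $a\in S(u)$ and $a'\in S(v)$, with $u,v\in U$,
$$y_a+y_{a'}\ge d_{ua}+d_{va'}-y_u-y_v>d_{aa'},$$
and so $x_{aa'}=1$. It follows that $D-\ell+1\le|S|\le D+1$ and
$$\sum_{j\notin S}x_{aj}\le\ell\qquad\text{for all } a\in S. \tag{7}$$
Counting the weight between $U$ and $S$ gives $|U|(D-\ell+1)\le(D+1)\ell$. Since $\ell\le D/10$, we get $|U|\le D/9$.

*The positive part of $y$.* Fix $i$. Let $\Omega$ consist of $\min(M,2D)$ cyclically consecutive clusters starting at $i$, and let $W_i$ be its diameter. We claim that $y_i\le3W_i$.

Suppose not. Since $|\Omega|\ge D+2$, some $a\in\Omega\setminus\{i\}$ has $x_{ia}<1$. By (6), $y_a<-2W_i$. Thus the set $U=\{u\in\Omega:y_u<-W_i\}$ is nonempty, and it is low.

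Each $s\in S(a)$ has $y_s>d_{as}+2W_i$. So if $p\in\Omega\setminus\{s\}$ and $x_{sp}<1$, then
$$y_p\le d_{sp}-y_s<d_{ap}-2W_i\le-W_i .$$
Call $1-x_{sp}$ the *slack* of the pair $sp$. We have shown that all slack between $s$ and $\Omega$ lies between $s$ and $U$. There are two cases.

- If $|\Omega|=2D$, this slack is at least $D-1$. Hence $|U|\ge D-1$.
- If $|\Omega|=M$, every cluster has the same total slack $M-1-D>0$. All slack of $S(a)$ goes to $U$, so $|U|\ge|S(a)|\ge D-\ell+1$.

Both cases contradict $|U|\le D/9$, which proves the claim. The tour through the first teams of the clusters has length at most $\tau$, and each of its edges lies within at most $2D$ of the windows $\Omega$. Therefore
$$\sum_iy_i^+\le3\sum_iW_i\le6D\tau .$$

*The negative part of $y$.* If $y_u<0$, then $\{u\}$ is low, and $y_a\ge y_u^-$ for all $a\in S(u)$. Hence
$$(D-\ell)\,y_u^-\le\sum_{a\in S(u)}x_{ua}y_a.$$
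All clusters with negative $y$ lie outside $S(u)$. By (7), each $a\in S(u)$ therefore has total weight at most $\ell$ to such clusters. Summing over $u$ gives
$$\sum_uy_u^-\le\frac{\ell}{D-\ell}\sum_ay_a^+\le7\ell\tau .$$

*Comparison with $\bar x$.* We have
$$d(x)-d(\bar x)=\sum_{i<j}(d_{ij}-y_i-y_j)(x_{ij}-\bar x_{ij})+\sum_iy_i\Big(D-\sum_{j\neq i}\bar x_{ij}\Big).$$
The second sum is at most $8\sum_iy_i^+\le48D\tau$. In the first sum, pairs from different districts contribute at most $0$, by (6). A pair within a district contributes at most $d_{ij}+y_i^-+y_j^-$. The districts are disjoint intervals of at most $\ell$ clusters, so these contributions total at most $\ell^2\tau+\ell\cdot7\ell\tau$. Hence $d(x)\le d(\bar x)+(48D+8\ell^2)\tau$. ∎
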